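# Exact Reranking Risk from a Single Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) showed that, under pairwise relevance comparisons, binary gains realize the worst nDCG loss of a proposed ranking. Their proof writes the loss numerator and the ideal DCG as integrals over all threshold sets of a gain vector. We prove the full theorem with one set and one subtraction. Lowering the positive entries of a worst-case gain vector by a common small amount cannot increase its loss. Rearranged, this inequality says that the vector's support is already a worst case. The argument also gives the full-corpus and bounded-error versions.

## 1 Introduction

Replacing one ranking with another can lower nDCG (Järvelin and Kekäläinen, 2002). Pairwise judgments limit how large the loss can be, but they leave a continuum of possible gains. Wang et al. (2026, Theorem 1) reduce this continuum to finitely many binary assignments. Their verifier and question planner both rest on that reduction.

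Their proof, like the earlier thresholding arguments for ratios of set functions, starts from an arbitrary gain vector. It must therefore account for every relevance level in both the numerator and the denominator. Starting from a worst-case vector avoids this work, because optimality in one direction already identifies a binary witness.

We contribute a proof that uses only this direction. It needs no decomposition into levels, integration, summation by parts, or induction. Its one outside ingredient is that a continuous function on a non-empty compact set has a maximum.

## 2 Worst-Case Gains and Their Support

We keep the notation of Wang et al. (2026). The set $C$ contains the $N$ documents that appear in the top $K$ of an incumbent $\pi_0$ or a proposal $\pi_P$. A ranking $\pi$ gives exposure $x_\pi(d)=w_j=1/\log_2(j+1)$ to its document $d$ at rank $j\le K$, and no exposure to the others. Write

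$$
a_d=x_{\pi_0}(d)-x_{\pi_P}(d),\qquad a(S)=\sum_{d\in S}a_d,\qquad Z_m=\sum_{j=1}^m w_j .
$$

The two rankings distribute the same exposure, so $a(C)=0$.

For gains $g\ge0$ on $C$, let $g_{[j]}$ be the $j$-th largest entry, with $g_{[j]}=0$ for $j>N$. The ideal DCG and, for $g\ne0$, the proposal's loss are

$$
\operatorname{IDCG}_K(g)=\sum_{j=1}^K w_jg_{[j]},\qquad
\rho(g)=\frac{a^\top g}{\operatorname{IDCG}_K(g)} .
$$

The denominator is positive exactly when $g\neq0$.

The evidence is any edge set $E\subseteq C\times C$, with cycles allowed. A non-zero $g\ge0$ is *admissible* if $g_j\ge g_i$ for every $(i,j)\in E$. The risk $R_{\mathrm{ord}}(E)$ is the supremum of $\rho$ over admissible gains.

Call a non-empty $S\subseteq C$ *$E$-closed* when no edge leaves it, and write $\mathcal F(E)$ for the family of such sets. Equivalently, the indicator $\mathbf 1_S$ is admissible. Its loss is

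$$
v(S)=\rho(\mathbf 1_S)=\frac{a(S)}{Z_{\min(|S|,K)}} .
$$

**Theorem 1 (Exact risk; Wang et al., 2026).** *For every $E$,*

$$
R_{\mathrm{ord}}(E)=\max_{S\in\mathcal F(E)}v(S),
$$

*and the indicator of a maximizing set attains the risk.*

**Proof idea.** Take worst-case gains and let $S$ be their support, the set of documents with positive gain. Lower each positive gain by a small $t$. Every comparison still holds. The numerator falls by $t\,a(S)$ and the denominator by $t\,Z_{\min(|S|,K)}$, so the removed part has ratio $v(S)$. If that ratio were below the risk, the remainder would have ratio above the risk, which is impossible. Appendix A gives the complete proof.

**Why a poor support cannot be optimal.** Let $K=2$, $\pi_0=(A,B)$, $\pi_P=(X,Y)$, and $E=\{(X,B)\}$. The gains $(3,2,1,0)$ on $(A,B,X,Y)$ have loss $.765$, while their support has $v(\{A,B,X\})=.387$. Subtracting $t=1/2$ on the support keeps the gains admissible and raises the loss to $.855$. The original gains were therefore not a worst case.

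**From maximizers to witnesses.** The argument applies to every worst-case gain vector. Replacing its positive entries by ones always gives a binary witness, with no search over thresholds.

## 3 Evaluation

**Baselines.** Wang et al. (2026) introduce the sets $S_t=\{d:g_d\ge t\}$ and check that each non-empty one is closed. They then establish

$$
a^\top g=\int_0^\infty a(S_t)\,dt,\qquad
\operatorname{IDCG}_K(g)=\int_0^\infty Z_{\min(|S_t|,K)}\,dt ,
$$

and integrate the bound for each set.

The shortest earlier route we know adapts the finite thresholding argument of Bühler et al. (2013). Let $T_m$ contain the first $m$ documents in decreasing order of gain, and let $r=\max_{S\in\mathcal F(E)}v(S)$. Summation by parts gives

$$
r\operatorname{IDCG}_K(g)-a^\top g
=\sum_{m=1}^N\bigl(g_{[m]}-g_{[m+1]}\bigr)\bigl(rZ_{\min(m,K)}-a(T_m)\bigr).
$$

Each term is non-negative, because either its gap is zero or $T_m$ is closed.

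**Fewer objects for the same conclusion.** Both baselines reconstruct the numerator and the denominator from a whole chain of sets. Our proof omits that reconstruction.

| | Wang et al. | Finite thresholding | This proof |
|---|---|---|---|
| Sets derived from $g$ | all threshold sets | all sorted prefixes | the support |
| Calculation | two integral representations | summation by parts | one subtraction |
| Inequalities combined | one per level | one per prefix | one in total |
| Analytic input | integrals of step functions | none | existence of a maximum |

The existence of a maximum says nothing about binary gains, since it holds on any closed non-zero cone of non-negative vectors. The binary witness comes entirely from the subtraction.

## 4 Related Work

Maximized effectiveness difference bounds the gap between two rankings under unknown relevance, with a fixed normalizer for nDCG (Tan and Clarke, 2015). Wang et al. (2026) condition on comparisons and let the normalizer vary. The model, Theorem 1, and the extensions in our appendices are theirs. Threshold decompositions underlie the Lovász extension (Lovász, 1983) and the exact relaxation of set ratios (Hein and Setzer, 2011; Bühler et al., 2013). Jost and Zhang (2021) treat restricted set families and obtain signed indicator eigenvectors for pairs of disjoint-pair extensions.

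Our ingredients are classical. The denominator calculation is a case of comonotonic additivity (Schmeidler, 1986), and subtracting on the support is the first step of a threshold decomposition. Small feasible perturbations are a standard tool in integrality proofs, as in the half-integrality of vertex packing (Nemhauser and Trotter, 1974). The closest precedent for the support conclusion concerns densest subgraphs. Charikar (2000) rounds a linear program by thresholding, and Balalau et al. (2015) show that the support of an optimal solution suffices; see also Lanciano et al. (2023). Our contribution is the observation that, for nDCG risk, one subtraction at a maximizer replaces the entire decomposition.

## 5 Conclusion

The exact risk formula is an optimality condition in a single direction. A uniform decrease on the support respects every comparison, so the support of a worst case must itself be a worst case.

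## Limitations

The theorem is not new, and its earlier proofs are already short. The simplification is the removal of their central construction, and the saving in lines is modest. Thresholding also rounds a non-optimal vector to a binary one with at least the same loss. A single perturbation does not provide that rounding, and Theorem 1 does not require it. The support conclusion can also be extracted from the equality case of the earlier proofs. We do not revisit the minimum-cut oracle or the experiments of Wang et al. (2026).

## Ethical Considerations

This work uses no data or participants. Its bounds concern nDCG alone and hold only under the stated assumptions on the judgments.

## References

- O. D. Balalau, F. Bonchi, T.-H. H. Chan, F. Gullo, and M. Sozio. 2015. Finding subgraphs with maximum total density and limited overlap. In *WSDM*.
- T. Bühler, S. S. Rangapuram, S. Setzer, and M. Hein. 2013. Constrained fractional set programs and their application in local clustering and community detection. In *ICML*. arXiv:1306.3409.
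- M. Charikar. 2000. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*.
- M. Hein and S. Setzer. 2011. Beyond spectral clustering: Tight relaxations of balanced graph cuts. In *NIPS*.
- K. Järvelin and J. Kekäläinen. 2002. Cumulated gain-based evaluation of IR techniques. *ACM Transactions on Information Systems*, 20(4).
- J. Jost and D. Zhang. 2021. Discrete-to-continuous extensions: Lovász extension, optimizations and eigenvalue problems. arXiv:2106.03189.
- T. Lanciano, A. Miyauchi, A. Fazzone, and F. Bonchi. 2023. A survey on the densest subgraph problem and its variants. arXiv:2303.14467.
- L. Lovász. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.
- G. L. Nemhauser and L. E. Trotter. 1974. Properties of vertex packing and independence system polyhedra. *Mathematical Programming*, 6.
- D. Schmeidler. 1986. Integral representation without additivity. *Proceedings of the American Mathematical Society*, 97(2).
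- L. Tan and C. L. A. Clarke. 2015. A family of rank similarity measures based on maximized effectiveness difference. *IEEE Transactions on Knowledge and Data Engineering*. arXiv:1408.3587.
- X. Wang, J. Tian, S. Lyu, Y. Gu, Z. Song, X.-W. Chang, and L. Ding. 2026. Exact risk certificates for pairwise-judged reranking. arXiv:2610.24347.

## A Proof of the Exact Risk Formula

*Proof of Theorem 1.* Put $R=R_{\mathrm{ord}}(E)$. Every $S\in\mathcal F(E)$ has $v(S)=\rho(\mathbf 1_S)\le R$, so it suffices to find one with $v(S)\ge R$.

The loss $\rho$ is continuous and unchanged by positive scaling. The admissible vectors with sum one form a compact set, which contains the uniform vector. Hence some admissible $g$ has $\rho(g)=R$. Its support $S$ is $E$-closed, because $i\in S$ and $(i,j)\in E$ give $g_j\ge g_i>0$.

Fix $0<t<\min_{d\in S}g_d$. Passing to $g-t\mathbf 1_S$ lowers the $|S|$ largest gains by $t$, keeps them positive, and leaves the zeros alone. The order of the gains is unchanged, so the new vector is admissible and

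$$
R\ \ge\ \rho(g-t\mathbf 1_S)=\frac{a^\top g-t\,a(S)}{\operatorname{IDCG}_K(g)-t\,Z_{\min(|S|,K)}} . \tag{1}
$$

Multiply by the positive denominator and cancel $a^\top g=R\operatorname{IDCG}_K(g)$. This leaves $a(S)\ge R\,Z_{\min(|S|,K)}$, that is, $v(S)\ge R$. $\square$

**Full-corpus normalization.** Let $\tilde g\ge0$ be non-zero gains on the whole corpus, whose restriction $g$ to $C$ respects $E$. Adding documents cannot lower the $j$-th largest gain, and $R\ge v(C)=0$. Therefore

$$
a^\top g\le R\operatorname{IDCG}_K(g)\le R\operatorname{IDCG}_K(\tilde g), \tag{2}
$$

including when $g=0$. The full-corpus loss $a^\top g/\operatorname{IDCG}_K(\tilde g)$ is thus at most $R$. A binary witness extended by zeros attains it.

**Restricted grades.** Suppose gains must lie in a non-negative alphabet containing $0$ and some $c>0$. This restriction cannot raise the supremum, and $c\mathbf 1_S$ still attains $R$ for a maximizing set $S$.

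## B Bounded Numbers of False Assertions

Wang et al. (2026) reuse their threshold argument to handle incorrect evidence. The subtraction covers this extension too.

In addition to $E$, let $Q\subseteq C$ list documents asserted to have zero gain. The number of assertions that $g\ge 0$ violates is

$$
\nu(g)=\#\{(i,j)\in E:g_j<g_i\}+\#\{d\in Q:g_d>0\}.
$$

**Proposition 1 (Bounded errors; Wang et al., 2026).** *Let $k\ge0$, and suppose the corpus has a document outside $C$. Among non-zero, non-negative corpus gains that violate at most $k$ assertions, the largest loss is*

$$
r_k=\max\bigl(\{0\}\cup\{v(S):\varnothing\ne S\subseteq C,\ \nu(\mathbf 1_S)\le k\}\bigr).
$$

*Proof.* The indicator of a document outside $C$ attains zero, and $\mathbf 1_S$ attains each listed $v(S)$.

For the upper bound, consider the cone $\{g\in\mathbb R_{\ge0}^C:\nu(g)\le k\}$. It is topologically closed, because violations are strict inequalities. If it has non-zero elements, $\rho$ attains its maximum over them at some $g$, as in Appendix A. Let $S$ be the support of $g$, and fix $0<t<\min_{d\in S}g_d$.

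The vector $g-t\mathbf 1_S$ has the same order and zeros as $g$, so it violates the same assertions. Thus (1) holds with $\rho(g)$ in place of $R$, and $v(S)\ge\rho(g)$. Any assertion violated by $\mathbf 1_S$ is also violated by $g$, so $v(S)\le r_k$.

Every $h$ in the cone, including zero, therefore satisfies $a^\top h\le r_k\operatorname{IDCG}_K(h)$. Since $r_k\ge0$, the second inequality of (2), with $r_k$ in place of $R$, extends this bound to the corpus. $\square$
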